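# Stochastic Extremum Seeking Is Instance Optimal on Lipschitz Convex Maps at Fixed Relative Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how many measurements are needed to minimize each individual Lipschitz convex map to a fixed relative accuracy, and show that stochastic extremum seeking (ES) needs the same order. The map is static and its $N$ inputs are unconstrained. A minimizer lies within distance $R$ of the start, and the Lipschitz constant is $L$ within the range of the sensor. The sensor saturates $4LR$ above the initial output and adds Gaussian noise of standard deviation $s\le LR$. For an accuracy $\epsilon$ of at most half the initial gap, the best algorithm that knows the map up to a rotation needs of order $d+d^2(s/LR)^2$ measurements. Here $d$ is the Dvoretzky dimension of one sublevel set. The implied factors are polynomial in $LR/\epsilon$ and independent of the map, the noise and $N$. After a short calibration, the linear ES loop with Gaussian perturbations and a washout filter attains this order on every such map, knowing only $L$, $R$, $s$ and $\epsilon$. Randomness is essential. With exact measurements, an algorithm with $b$ random bits needs $K(b+\ln 2K)\ge cN$ to succeed in $K$ measurements on some map with $d=1$.

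**Index Terms**—Extremum seeking (ES), instance optimality, stochastic perturbations.

## I. INTRODUCTION

Manzie and Krstic [8] proposed driving ES with white noise in place of periodic signals. One of their reasons was the difficulty of keeping many periodic perturbations orthogonal. For a static map $y$, their loop with a washout filter is

$$u_k=x_k+v_k,\qquad \delta_k=-h\delta_{k-1}+Y_k-Y_{k-1},\qquad x_{k+1}=x_k-\beta v_k\delta_k, \tag{1}$$

where $Y_k$ is the measured output at the input $u_k\in\mathbb R^N$. They analyzed quadratic maps, found that the perturbation raises the mean output by $\sum_iA_i\sigma_i^2$, and compared the scheme with several forms of stochastic approximation. Averaging results for the method were developed further in [6].

Behind that comparison lies a basic question. On a given plant, could some other use of the measurements be much faster than (1)? We answer it for convex maps at fixed relative accuracy, and we allow the competing algorithm to be designed for the map at hand.

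*Assumption 1.1:* The map $y:\mathbb R^N\to\mathbb R$ is convex and attains its minimum $y_{\min}$ at a point $x^*$ with Euclidean norm $|x^*|\le R$. Its subgradients have norm at most $L$ wherever $y\le y_{\max}:=y(0)+4LR$. The accuracy satisfies $0<2\epsilon\le y(0)-y_{\min}$.

*Assumption 1.2:* Any input may be applied. The reading is $Y_k=\min\{y(u_k),y_{\max}\}+w_k$, where the $w_k$ are independent $N(0,s^2)$ variables and $0\le s\le LR$.

Since $y(0)-y_{\min}\le LR$, the ratio $\Lambda=LR/\epsilon$ is at least 2. It will be called the relative accuracy.

Most complexity results for optimization from function values concern the worst map of a class. On a ball, $O(N\Lambda^2)$ exact values suffice [14]. This is sharp up to a logarithm when $\Lambda^2\le N$ [20]; see also [5]. With noise, a factor $N^2$ is unavoidable [13]. The loop (1) has been studied in this literature as residual feedback [21] and as high-pass filtering [4], with bounds polynomial in $N$.

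A second group of results exploits structure. For smooth maps, $N$ can be replaced wholly or partly by a trace of the Hessian [19], [22]. The cost of determinism under such a condition is studied for nonconvex maps in [11]. For noisy quadratic maps, the optimal asymptotic dependence on the Hessian is known [18]. Optimization over random subspaces is analyzed by conic geometry in [3].

We are not aware of an earlier result that identifies the complexity of every Lipschitz convex map, smooth or not. The main new ingredients are lower bounds that hold map by map, with and without noise. They are matched by an analysis of (1) in which $N$ never appears.

## II. THE EFFECTIVE DIMENSION AND THE MAIN RESULT

An algorithm chooses each input as a measurable function of earlier readings and an independent random seed. Its last input is its answer. It *solves $y$ within $K$* if, with probability at least $3/4$, it stops after at most $K$ inputs with an answer satisfying $y\le y_{\min}+\epsilon$.

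An algorithm that knows $y$ completely can simply answer $x^*$. We therefore withhold only the orientation, much as the order of the input is withheld in the notion of instance optimality of [1]. Let $K^*(y)$ be the least $K$ for which some algorithm solves $u\mapsto y(Uu)$ within $K$ for every $U\in SO(N)$. That algorithm may depend on $y$ in any way.

Throughout, $g$ is a standard Gaussian vector in $\mathbb R^N$, and $c,C$ are positive absolute constants. Define

$$S=\{u:y(u)\le y(0)+LR\},\qquad p(u)=\inf\{t>0:u/t\in S\},$$

$$d=\max\{1,\ (R\,\mathbb E\,p(g))^2\}. \tag{2}$$

This is Milman's Dvoretzky dimension [10] of $S$, taken relative to the ball of radius $R$. Roughly, a white perturbation of amplitude $R/\sqrt d$ per channel raises the output by $LR$. Thus $d$ can be measured before any optimization is done.

**Theorem 1:** Let Assumptions 1.1 and 1.2 hold, and put $T=d+d^2(s/LR)^2$. Let $K_{\rm ES}(y)$ be the least $K$ within which $y$ is solved by the loop (1), calibrated and tuned as in Section III from $L,R,s,\epsilon$ alone. Then

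$$c\,\Lambda^{-4}\,T\ \le\ K^*(y)\ \le\ K_{\rm ES}(y)\ \le\ C\,\Lambda^{6}\,T. \tag{3}$$

**Remark 1:** At fixed $\Lambda$, one algorithm is within a constant factor of the best on every map, in every dimension and at every admissible noise level. In particular, fix $L,R,s,\epsilon$ and take any rotation-invariant family of these maps, of any dimensions. The family can be solved with a bounded number of measurements if and only if $d$ is bounded on it, and stochastic ES then does so.

Theorem 1 is proved at the end of Section IV. We first make two reductions. Subtracting a constant, take $y(0)=0$. Next consider the envelope $\inf_z\{y(z)+L|u-z|\}$, which is convex and $L$-Lipschitz. It equals $y$ on $\{y\le y_{\max}\}$ by the subgradient bound. It exceeds $y_{\max}$ elsewhere, by convexity along rays from the origin. Replacing $y$ by it changes neither the readings, nor $S$, nor the acceptable answers. We therefore assume in Sections III and IV that $y$ is globally $L$-Lipschitz.

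The set $S$ contains the ball of radius $R$. Hence $p$ is sublinear and $1/R$-Lipschitz, and $1\le d\le N$. Convexity along rays also gives

$$y(u)\le LR\,p(u)\ \text{ if }p(u)\le1,\qquad y(u)\ge LR\,p(u)\ \text{ if }p(u)\ge1. \tag{4}$$

We fix a subgradient $a_0$ of $y$ at the origin. We also use the standard facts that an $\ell$-Lipschitz function of $g$ has variance at most $\ell^2$, and exceeds its mean by $t$ with probability at most $e^{-t^2/2\ell^2}$.

## III. CONVERGENCE OF THE STOCHASTIC ES ALGORITHM

In (1), let $|h|\le1/2$, $x_0=0$ and $\delta_0=0$, so that $x_1=0$. Let $v_k=\sigma g_k$, where the $g_k$ are independent copies of $g$. Given $\hat d\ge1$, set

$$\sigma=\frac{\epsilon}{84L\sqrt{\hat d}},\qquad K=\Big\lceil10^{15}\Lambda^4\Big(\hat d+\frac{\hat d^{\,2}s^2}{\epsilon^2}\Big)\Big\rceil,\qquad \beta=\frac{2R^2}{\epsilon K\sigma^2}. \tag{5}$$

The constants are chosen for ease of checking and are not meant for design.

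**Theorem 2:** Given Assumptions 1.1 and 1.2, the tuning (5) and $\hat d\ge d$, the average $\hat x=K^{-1}\sum_{k=1}^Kx_k$ satisfies $y(\hat x)\le y_{\min}+\epsilon$ with probability at least $21/25$.

**Remark 2:** The fluctuations of $x_k$ have Euclidean size proportional to $\sqrt N$, so $|x_k-x^*|^2$ is not a useful Lyapunov function. In the spirit of perturbed iterate analysis [7], we subtract the fluctuations from the state. We then measure them in a seminorm supplied by the map.

### A. Two Preliminary Results

**Lemma 1:** There are a seminorm $\|\cdot\|$ and a convex function $f$ such that:

1) $|f(u)-f(u')|\le\|u-u'\|\le L|u-u'|$ and $\mathbb E\|g\|\le18L\sqrt d$;
2) $\min f=f(x^*)=y_{\min}$;
3) $f(u)=y(u)<y_{\max}$ whenever $\|u\|<4LR$.

*Proof:* Let $y^c(a)=\sup_u\{a\cdot u-y(u)\}$ and $\mathcal A=\{a:y^c(a)\le8LR\}$. This convex set lies in the ball of radius $L$. It contains $0$ and $a_0$, because $y^c(0)=-y_{\min}\le LR$ and $y^c(a_0)=0$. Put

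$$\|u\|=\sup_{a\in\mathcal A}|a\cdot u|,\qquad f(u)=\sup_{a\in\mathcal A}\{a\cdot u-y^c(a)\}.$$

The Lipschitz bounds are immediate, and $y_{\min}\le f\le y$ gives 2).

For $a\in\mathcal A$ we have $a\cdot u\le9LR$ on $S$, so $a\cdot u\le9LR\,p(u)$ for all $u$. Hence $\|g\|\le9LR\,(p(g)+p(-g))$, which completes 1).

For 3), let $a$ be a subgradient of $y$ at $u$. Then

$$\alpha:=y^c(a)=a\cdot u-y(u)\le(a-a_0)\cdot u.$$

If $\alpha>8LR$, the vector $a'=a_0+(8LR/\alpha)(a-a_0)$ belongs to $\mathcal A$, and $2\|u\|\ge(a'-a_0)\cdot u\ge8LR$. So $\|u\|<4LR$ forces $a\in\mathcal A$. In that case $y(u)=f(u)\le\|u\|<y_{\max}$. ■

**Lemma 2:** Let $\phi$ be $\ell$-Lipschitz with $\mathbb E\phi(g)=0$, and let $\gamma\sim N(0,1)$ be independent of $g$. Then $(\mathbb E\phi(g)^4)^{1/4}\le2.1\ell$. Moreover, for every convex Lipschitz $\Phi$ on $\mathbb R^N$,

$$\mathbb E\,\Phi\big(g\phi(g)-\mathbb E[g\phi(g)]\big)\le\mathbb E\,\Phi(5\ell\gamma g). \tag{6}$$

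*Proof:* The Maurey–Pisier inequality [12, Thm. 2.2] states that

$$\mathbb E\,\Psi(F(g)-\mathbb EF(g))\le\mathbb E\,\Psi\big(\tfrac\pi2F'(g)g'\big)$$

for a locally Lipschitz, integrable, vector-valued $F$ and a convex $\Psi$. Here $g'$ is an independent copy of $g$.

For convex $\Psi$ on $\mathbb R$, the function $t\mapsto\mathbb E\Psi(t\gamma)$ is even and convex, hence nondecreasing for $t\ge0$. Taking $F=\phi$ and conditioning on $g$ therefore gives

$$\mathbb E\Psi(\phi(g))\le\mathbb E\Psi(\tfrac\pi2\ell\gamma). \tag{7}$$

The choice $\Psi(t)=t^4$ proves the moment bound.

Now take $F(g)=g\phi(g)$, for which $F'(g)g'=\phi(g)g'+(\nabla\phi(g)\cdot g')g$. By convexity, the left side of (6) is at most

$$\tfrac12\mathbb E\,\Phi(\pi\phi(g)g')+\tfrac12\mathbb E\,\Phi(\pi(\nabla\phi(g)\cdot g')g).$$

In the first term, condition on $g'$ and apply (7). In the second, condition on $g$, so that $\nabla\phi(g)\cdot g'$ is centered Gaussian with variance at most $\ell^2$. Since $\pi<\pi^2/2<5$, each expectation is at most the right side of (6). ■

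### B. The Closed Loop

*Proof of Theorem 2:* We first run (1) with the readings $Y_k=f(u_k)+w_k$, and compare with the true loop at the end. Put

$$W=21L\sqrt{\hat d},\qquad \nu=L\sigma+s,\qquad \eta=\beta\sigma^2,\qquad \bar f(x)=\mathbb Ef(x+\sigma g).$$

Lemmas 1 and 2 give $(\mathbb E\|g\|^4)^{1/4}\le W$. From (5),

$$\sigma W=\epsilon/4,\qquad \beta\sigma W=3528\,\Lambda^2\hat d/K\le1/6. \tag{8}$$

The function $\bar f$ is smooth and convex, satisfies $\bar f\ge f$, and has the Lipschitz bounds of $f$.

Let $\mathcal F_k$ be generated by $g_0,\dots,g_{k-1}$ and $w_0,\dots,w_k$. Write $\phi_k=f(u_k)-\bar f(x_k)$ and, for $k\ge1$,

$$\delta_k=\phi_k+b_k,\qquad b_k=-h\delta_{k-1}+\bar f(x_k)+w_k-Y_{k-1}.$$

Then $b_k$ is $\mathcal F_k$-measurable. Given $\mathcal F_k$, the variable $\phi_k$ is a centered $L\sigma$-Lipschitz function of $g_k$.

*Step 1: The washout filter.* Let $B_k=(\mathbb Eb_k^2)^{1/2}$. Since $b_1=w_1-w_0-\phi_0$, we have $B_1\le2\nu$. For $k\ge1$,

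$$b_{k+1}=-h\delta_k-\phi_k+w_{k+1}-w_k+\bar f(x_{k+1})-\bar f(x_k).$$

The last difference has modulus at most $\beta\sigma\|g_k\|(|\phi_k|+|b_k|)$. The Cauchy–Schwarz inequality, the independence of $g_k$ and $b_k$, and (8) give

$$B_{k+1}\le\tfrac12(L\sigma+B_k)+L\sigma+2s+\tfrac16(2.1L\sigma+B_k)\le\tfrac23B_k+2\nu.$$

Hence $B_k\le6\nu$ for all $k$.

*Step 2: The fluctuations.* Gaussian integration by parts gives $\mathbb E(g_k\phi_k\mid\mathcal F_k)=\sigma\nabla\bar f(x_k)$. Put

$$\zeta_k=g_k\phi_k-\sigma\nabla\bar f(x_k),\qquad n_k=-\beta\sigma\sum_{j=1}^{k-1}(\zeta_j+b_jg_j).$$

Apply (6) conditionally to $\zeta_K,\zeta_{K-1},\dots,\zeta_1$ in turn. With fresh independent Gaussians $\gamma_k,g_k'$, this gives

$$\mathbb E\Big\|\sum_{k=1}^K\zeta_k\Big\|\le5L\sigma\,\mathbb E\Big\|\sum_{k=1}^K\gamma_kg_k'\Big\|\le5\nu W\sqrt K.$$

By Doob's inequality, all partial sums of the $\zeta_k$ have seminorm at most $125\nu W\sqrt K$, except with probability $1/25$.

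For the other sum, let $V=900\nu^2K$ and $b_k'=b_k\mathbf 1\{b_1^2+\dots+b_k^2\le V\}$. By Step 1 and Markov's inequality, $b_k'=b_k$ for all $k\le K$, except with probability $1/25$.

Append to the martingale $M_k=\sum_{j\le k}b_j'g_j$ one last increment, with coefficient $b'_{K+1}=(V-\sum_{j\le K}b_j'^2)^{1/2}$. For each $\theta\in\mathbb R^N$, the process

$$\exp\Big(i\theta\cdot M_k+\tfrac12|\theta|^2\sum_{j\le k}b_j'^2\Big)$$

is a bounded martingale. Therefore $M_{K+1}\sim N(0,VI)$ and $\mathbb E\|M_{K+1}\|\le30\nu W\sqrt K$. Doob's inequality gives $\max_k\|M_k\|\le750\nu W\sqrt K$, except with probability $1/25$.

Since $\hat d\nu/\epsilon\le\sqrt{2(\hat d+\hat d^{\,2}s^2/\epsilon^2)}$, it follows from (5) and (8) that, with probability at least $22/25$,

$$\max_{k\le K}\|n_k\|\le875\,\beta\sigma W\nu\sqrt K\le\epsilon/4. \tag{9}$$

*Step 3: Descent.* The sequence $z_k=x_k-n_k$ satisfies $z_1=0$ and $z_{k+1}=z_k-\eta\nabla\bar f(x_k)$. On the event (9),

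$$\bar f(x^*+n_k)\le y_{\min}+\|n_k\|+\sigma W\le y_{\min}+\epsilon/2.$$

Because $z_k-x^*=x_k-(x^*+n_k)$, convexity gives

$$\nabla\bar f(x_k)\cdot(z_k-x^*)\ge\bar f(x_k)-y_{\min}-\epsilon/2.$$

Expand $|z_{k+1}-x^*|^2$ and sum over $k$. For every $m\le K$,

$$|z_{m+1}-x^*|^2+2\eta\sum_{k=1}^m(\bar f(x_k)-y_{\min})\le R^2+K\eta\epsilon+K\eta^2L^2\le4R^2. \tag{10}$$

Here we used $K\eta\epsilon=2R^2$ and $K\ge4\Lambda^2$. By (10) and Jensen's inequality, $f(\hat x)\le y_{\min}+\epsilon$. Also $|z_k|\le3R$, so $\|x_k\|\le3LR+\epsilon/4$.

*Step 4: The true loop.* Gaussian concentration gives

$$P(\|v_k\|>\epsilon/4+LR/2)\le e^{-R^2/8\sigma^2}=e^{-882\Lambda^2\hat d}.$$

Since $s\le LR$, we have $K+1\le3\cdot10^{15}\Lambda^6\hat d^{\,2}$. The union of these events over $0\le k\le K$ thus has probability below $1/25$.

Outside this union and on (9), every $u_k$ and $\hat x$ has seminorm at most $3.75LR$. By part 3) of Lemma 1 and induction on $k$, the true loop has the same readings and states. It also gives $y(\hat x)=f(\hat x)$. ■

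### C. Calibration

For $j=0,1,\dots$, take $1800\cdot2^j$ pairs of readings. In each pair, one reading is at the origin and the other is at $2^{-j}Rg$, with a fresh $g$. Stop at the first $j$ for which the second readings exceed the first by at most $1.5LR$ on average. Set $\hat d=64\cdot4^j$.

**Lemma 3:** With probability at least $24/25$, calibration uses at most $C\sqrt d$ readings and returns $d\le\hat d\le4096d$.

*Proof:* The difference within a pair has mean $q_j=\mathbb E\min\{y(2^{-j}Rg),4LR\}$. Its variance is at most $(2.5LR)^2+2s^2\le9L^2R^2$. By Chebyshev's inequality, every average differs from its mean by less than $LR/2$, except with probability $\sum_j36/(1800\cdot2^j)=1/25$. Assume this event.

By (4), $\min\{y,4LR\}\le4LR\,p$. Hence $q_j\le LR$ once $2^j\ge4\sqrt d$, and the procedure stops with $2^j<8\sqrt d$.

Suppose instead that $d\ge64\cdot4^j$. With probability at least $1-4/d\ge15/16$, we have $p(g)\ge\sqrt d/(2R)$. In that case (4) gives $y(2^{-j}Rg)\ge4LR$. Since $y\ge-LR$ everywhere, $q_j\ge2LR$, and the procedure does not stop at $j$. ■

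## IV. LOWER BOUNDS FOR EACH INDIVIDUAL MAP

In this section $U$ is uniform on $SO(N)$, and the plant is $u\mapsto y(Uu)$. By padding or truncation, an algorithm may be assumed to apply exactly $K$ inputs. If it solves every rotation of $y$ within $K$, then with probability at least $3/4$,

$$y(Uu_k)\le-\epsilon\quad\text{for some }k\le K. \tag{11}$$

### A. The Geometric Bound

**Theorem 3:** Given Assumptions 1.1 and 1.2, $K^*(y)\ge c\,d/\Lambda^2$, even when $s=0$.

The proof uses a familiar consequence of rotational invariance; compare [15].

**Lemma 4:** Fix the seed and the noise, and let $K<N$. Then $Uu_1,\dots,Uu_K$ lie in a uniformly distributed $K$-dimensional subspace.

*Proof:* Orthonormalize the inputs as they are chosen, to obtain $q_1,\dots,q_K$. If an input lies in the current span, choose a new orthogonal unit vector by a fixed rule. Each $q_k$ is determined by $Uq_1,\dots,Uq_{k-1}$.

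Suppose that, given these images, $U$ is uniform among the rotations that produce them. Then $Uq_k$ is uniform on the unit sphere orthogonal to them. Conditioning on $Uq_k$ again leaves $U$ uniform among the consistent rotations. By induction, $Uq_1,\dots,Uq_K$ is a uniform orthonormal frame. ■

*Proof of Theorem 3:* Suppose that $1\le K\le c\,d/\Lambda^2$ with $c$ small. Then $d>1$ and $K<N$. The subspace in Lemma 4 has the law of the range of an $N\times K$ standard Gaussian matrix $G$.

For a sublinear function with $p(u)\le|u|/R$, the general matrix deviation inequality [16, Thm. 11.1.5] gives

$$\mathbb E\sup_{|\xi|=1}|p(G\xi)-\mathbb Ep(g)|\le C\sqrt K/R.$$

Also $\mathbb Ep(g)=\sqrt d/R$ and $\mathbb E|G^Ta_0|\le L\sqrt K$. For small $c$, Markov's inequality shows that, with probability at least $4/5$,

$$p(G\xi)\ge\frac{\sqrt d}{2R}|\xi|\ \text{ for all }\xi,\qquad |G^Ta_0|\le10L\sqrt K.$$

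On this event, suppose that $y(G\xi)\le-\epsilon$. Then $G\xi\in S$, so $|\xi|\le2R/\sqrt d$. The subgradient inequality gives

$$\epsilon\le|a_0\cdot G\xi|\le20LR\sqrt{K/d},$$

which is false for $c<1/400$. Hence (11) has probability at most $1/5$. ■

### B. The Information Bound

**Theorem 4:** Given Assumptions 1.1 and 1.2,

$$K^*(y)\ge c\,\frac{d^2}{\Lambda^4}\min\Big\{1,\frac{s^2}{\epsilon^2}\Big\}.$$

**Remark 3:** The two factors of $d$ have different origins. At fixed $\Lambda$, any progress requires information of order $d$ about $U$. An input small enough to stay in the range of the sensor supplies information of order at most $(LR/s)^2/d$. To allow for feedback and an arbitrary nonlinear map, we bound mutual information by Fisher information. That device is known in Euclidean space [2].

We use the logarithmic Sobolev inequality on $SO(N)$, $N\ge3$, with the Hilbert–Schmidt metric [9, Ch. 5]. For positive Lipschitz $\psi$,

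$$\mathbb E(\psi\ln\psi)-\mathbb E\psi\,\ln\mathbb E\psi\le\frac CN\,\mathbb E\big(\psi|\nabla\ln\psi|^2\big). \tag{12}$$

We also use the concentration it implies. For an $\ell$-Lipschitz $F$ on $\mathbb R^N$, $u\ne0$ and $t>0$,

$$P\big(F(Uu)\le\mathbb EF(Uu)-t\big)\le\exp\Big(-\frac{c_0Nt^2}{\ell^2|u|^2}\Big), \tag{13}$$

where $c_0>0$ is absolute.

*Proof of Theorem 4:* Put $J=d/\Lambda^2$. Since $K^*\ge1$, we may assume that $s>0$ and that $J$ exceeds a large absolute constant. In particular $N\ge d\ge3$. Fix a seed for which (11) has probability at least $3/4$.

*Step 1: Rare inputs.* Let $r=8R\sqrt{N/d}$. Call $u$ *exceptional* for $U$ if either

- $|u|\le r$ and $y(Uu)\le-\epsilon$, or
- $|u|>r$ and $y(Uu)<y_{\max}$.

Consider a fixed $u$. If $|u|\le r$, Jensen's inequality gives $\mathbb Ey(Uu)\ge0$. By (13), $u$ is exceptional with probability at most $e^{-c_0J/64}$.

If $|u|>r$, then

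$$\mathbb Ep(Uu)=|u|\,\mathbb Ep(g)/\mathbb E|g|\ge8|u|/r.$$

By (4), an exceptional $u$ has $p(Uu)<4\le4|u|/r$. By (13), this has probability at most $e^{-c_0d/4}$.

Thus every fixed input is exceptional with probability at most $e^{-c_1J}$, where $c_1=c_0/64$.

*Step 2: A modified sensor.* Define $\mu(U,u)=\min\{y(Uu),y_{\max}\}$ for $|u|\le r$, and $\mu(U,u)=y_{\max}$ otherwise. Run the algorithm on the readings $Y_k=\mu(U,u_k)+w_k$.

With the same noise, this run and the true run have the same inputs up to and including the first exceptional one. The event (11) requires an exceptional input. So the modified run contains one with probability at least $3/4$. From now on we consider only this run.

*Step 3: The information received.* Given $U$, the record $Y=(Y_1,\dots,Y_K)$ has density

$$\psi(U,Y)=(2\pi s^2)^{-K/2}\prod_{k=1}^K\exp\Big(-\frac{(Y_k-\mu(U,u_k))^2}{2s^2}\Big).$$

Here $u_k$ depends only on $Y_1,\dots,Y_{k-1}$. The function $U\mapsto\mu(U,u)$ is $Lr$-Lipschitz for every $u$. For fixed $Y$, therefore, $\psi$ is positive and Lipschitz in $U$, and the gradients below exist almost everywhere.

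Apply (12) for each $Y$ and integrate over $Y$. The left side becomes the mutual information, so

$$I(U;Y)\le\frac CN\,\mathbb E\Big|\sum_{k=1}^K\frac{w_k}{s^2}\nabla_U\mu(U,u_k)\Big|^2.$$

Each $w_k$ is centered and independent of $U,w_1,\dots,w_{k-1}$. The cross terms therefore vanish, and

$$I(U;Y)\le\frac{CKL^2r^2}{Ns^2}=\frac{64CK\epsilon^2}{Js^2}. \tag{14}$$

*Step 4: The information required.* Consider the event that some input is exceptional. It has probability at least $3/4$ under the joint law of $(U,Y)$. Under the product of the marginals, Step 1 bounds its probability by $Ke^{-c_1J}$. The data processing inequality for relative entropy gives

$$I(U;Y)\ge\tfrac34(c_1J-\ln K)-\ln2.$$

If $\ln K\ge c_1J/2$, then $K\ge c_1^2J^2/8$. Otherwise $I(U;Y)\ge c_1J/4$, because $J$ is large, and (14) yields $K\ge cJ^2s^2/\epsilon^2$. Either case gives the claim. ■

*Proof of Theorem 1:* Since $s/(LR)\le\min\{1,s/\epsilon\}$, Theorems 3 and 4 give the first inequality in (3). Calibrated ES has the same success probability and running time on every rotation of $y$, which gives the second. By Lemma 3 and Theorem 2, with probability at least $4/5$ it succeeds within

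$$C\Lambda^4(d+d^2s^2/\epsilon^2)\le C\Lambda^6T$$

inputs. ■

## V. PERIODIC AND PSEUDO-RANDOM PERTURBATIONS

It remains to ask whether a less random perturbation could also satisfy (3).

**Theorem 5:** Let $s=0$, $L=R=2$ and $\epsilon=1/2$. Consider any algorithm whose seed takes at most $Q$ values, and suppose that

$$K\ln(2QK)\le N/800.$$

Then there is a map satisfying Assumption 1.1, with $d=1$, on which the algorithm fails as follows. With probability at least $0.99$, none of its first $K$ inputs has an output below $y(0)$.

**Remark 4:** Stochastic ES solves the same map within an absolute constant number of measurements. A deterministic algorithm needs at least $cN/\ln N$. A constant running time requires of order $N$ random bits. Hence a generator with a fixed seed length cannot achieve it, and a periodic signal with one random common phase would need a period exponential in $N$. The theorem does not exclude independent random phases in every channel.

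*Proof of Theorem 5:* Let $\kappa=10\sqrt{K/N}$, so that $\kappa\le\kappa\sqrt{2\ln(2QK)}\le1/2$. Run the algorithm on a uniform rotation of

$$y_0(u)=\max\{0,\ 1-e_1\cdot u+\kappa|u|\}.$$

Let $\Pi$ be the projection onto the subspace of Lemma 4. Since $\mathbb E|\Pi e_1|^2=K/N$, we have $|\Pi e_1|\le\kappa$ with probability at least $0.99$. In that case $y_0(Uu_k)\ge1$ for all $k\le K$. Fix a rotation $U$ for which this holds with probability at least $0.99$ over the seed, and put $a=U^Te_1$.

Collect the unit directions $\theta_i$ of all nonzero inputs applied in the first $K$ steps, over all seeds. There are at most $QK$ of them. Define

$$H(u)=\max_i|\theta_i\cdot u|,\qquad y(u)=\max\{0,\ 1-a\cdot u+\kappa H(u)\},$$

with $H=0$ if there are none. At each collected input $H(u)=|u|$. By induction on time, the algorithm therefore behaves on $y$ exactly as it does on $y_0(U\,\cdot)$, for every seed.

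The map $y$ is convex and 2-Lipschitz, with $y(0)=1$ and $y(2a)=0$. Its gauge satisfies $p(u)\le(|a\cdot u|+\kappa H(u))/4$. Since $\mathbb EH(g)\le\sqrt{2\ln(2QK)}$, we get $R\,\mathbb Ep(g)\le3/4$. Hence $d=1$. ■

## VI. EXAMPLES

Consider first the quadratic map $(u-x^*)^TA(u-x^*)+y_{\min}$ of [8]. Let $A\succeq0$ have largest eigenvalue $\lambda$. The subgradient bound in Assumption 1.1 holds with $L=17\lambda R$. The gauge $p(u)$ is within constant factors of $|A^{1/2}u|/\sqrt{LR}$, so $d$ is of order $\operatorname{tr}A/\lambda$. The trace that appears in [8] as an output bias thus also determines the number of measurements needed by any method.

Next let $y(u)=\|u-x^*\|_X$, where $\|\cdot\|_X$ is a seminorm dominated by the Euclidean norm, and take $L=1$. The set $S$ lies between the $X$-balls of radii $R$ and $3R$. Hence $d$ is of order $\max\{1,(\mathbb E\|g\|_X)^2\}$. Table I lists some consequences.

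**TABLE I.** Order of $K^*$ and $K_{\rm ES}$ at fixed $\Lambda$

| Map | $s=0$ | $s=LR$ |
|---|---|---|
| Quadratic | $\operatorname{tr}A/\lambda$ | $(\operatorname{tr}A/\lambda)^2$ |
| Euclidean distance | $N$ | $N^2$ |
| Spectral norm distance, $\sqrt N\times\sqrt N$ matrices | $\sqrt N$ | $N$ |
| Maximum norm distance | $\ln N$ | $\ln^2N$ |

**Remark 5:** Some power of $\Lambda$ must separate the two ends of (3). Take $s=0$, $L=R=1$, $N>m\ge2$ and $\epsilon=1/(2\sqrt m)$. The map $|e_1\cdot u-1|$ has $d=1$ and $K^*\le2$, since one short input in a random direction reveals the slope along that direction.

The map $\max_{i\le m}|e_i\cdot u-m^{-1/2}|$ has $d\le C\ln m$, but every acceptable answer has its first $m$ coordinates positive. By Wendel's formula [17], a uniform $K$-dimensional subspace contains such a point with probability $2^{1-m}\sum_{i<K}\binom{m-1}{i}$. This is at most $1/2$ for $K\le m/2$. Lemma 4 then gives $K^*>m/2=\Lambda^2/8$.

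**Remark 6:** Theorem 4 needs the finite range of the sensor. The map $\max\{0,1-e_1\cdot u+|u|/2\}$ has $d$ of order $N$. Without saturation, $2N$ sufficiently large inputs along the coordinate axes would reveal its orientation at any noise level.

## VII. FURTHER WORK

The powers of $\Lambda$ in (3) have not been shown to be the best possible, and a finer theory would have to involve more than one sublevel set. Other open problems are to include the actuator dynamics of [8] in Theorem 2, to treat input constraints, and to find a map-by-map formula for tracking a moving extremum.
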